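# How Fast Can a Safety Margin Decay? A Sharp Threshold for Near-Constant Strong Violation in CMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the limits of FlexDOME (Zuo, Wang and He, 2026), a regularized primal-dual method for constrained Markov decision processes (CMDPs) with step size $t^{-a}$, regularization $t^{-b}$ and safety margin $t^{-c}$. We identify a threshold at $2a+4b=2+c$. Above it, the strong violation grows polynomially on a three-armed bandit. Below it, with a known model, one constraint and $c<b$, every policy after a constant burn-in is feasible. Near-constant violation therefore costs $\Omega(T^{3/5})$ strong regret, and this exponent is exact in the known-model, one-constraint case. The original schedule lies above the threshold. We show that it has *nearly linear* strong regret and violation on a four-armed bandit, which contradicts the stated $\tilde O(T^{5/6})$ and $\tilde O(1)$ bounds. Finally, a different schedule gives the unmodified online algorithm $\tilde O(1)$ strong violation, $O(T^{4/5+\varepsilon})$ strong regret and last-iterate convergence.

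## 1 Introduction

An agent learning in a CMDP must collect reward while keeping other expected returns above given thresholds. Strong regret and strong violation count every shortfall, so that a cautious episode cannot pay for an unsafe one (Efroni et al., 2020). Primal-dual methods struggle under these metrics because their iterates oscillate.

Zuo et al. (2026) address this with FlexDOME, which damps the oscillation by regularization and covers the remaining error with a decaying margin. They state bounds of $\tilde O(T^{5/6})$ on strong regret and $\tilde O(1)$ on strong violation. They also argue, by balancing upper bounds, that their decay rates are the best possible for the method. This leaves a question open:

> *How fast can the safety margin decay before the method becomes unsafe?*

The answer depends on one quantity. As the margin $\epsilon_t$ shrinks, the regularized multiplier can move by about $\epsilon_t/(t\tau_t)$ per episode. The algorithm has a memory of $1/(\eta_t\tau_t)$ episodes, where $\eta_t$ is the step size and $\tau_t$ the regularization. It therefore trails its target by the **lag**
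$$\Lambda_t=\frac{\epsilon_t}{t\,\eta_t\tau_t^2}.$$
We prove that, for one constraint, the margin has to cover the *square* of the lag. For the lower bound, we construct an unsafe action that enters the policy late and then overshoots. For the upper bound, Pinsker's inequality loses a square root, so we instead measure the distance from the policy to a level set of the constraint.

The original schedule has a lag that does not vanish. With a second constraint, a single overshoot starts an oscillation that lasts $\tilde\Omega(T)$ episodes.

**Related Work.** The regularized scheme and its policy-dual potential come from Ding et al. (2023) and Müller et al. (2024). Kitamura et al. (2024) let the regularization decay. For a prescribed accuracy $\varepsilon$, Tran et al. (2026) obtain online last-iterate complexity $\tilde O(\varepsilon^{-6})$. With exact gradients in discounted problems, Lu et al. (2026) obtain $\tilde O(\varepsilon^{-3.5})$ using one policy step per dual step, and approach $\tilde O(\varepsilon^{-2})$ using more. These results do not give bounded strong violation. Stradi et al. (2024) combine near-constant violation with $\tilde O(\sqrt T)$ weak regret by a different method; our lower bounds concern FlexDOME and are not minimax bounds.

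The closest precedent for our construction is Cai et al. (2024), who show that multiplicative weights overshoots in games because it forgets slowly. Here regularization provides forgetting, the schedule itself causes the overshoot, and exploration bonuses must be controlled. Viewing Lagrangian dynamics as an oscillator goes back to Platt and Barr (1988). Baelde (2026) studies resonance in non-stationary CMDPs, whereas our instances are stationary. Our upper bound uses the Pythagorean identity for information projections (Csiszár, 1975).

| Result | Setting | Strong regret | Strong violation |
|---|---|---|---|
| Müller et al. | online | $\tilde O(T^{0.93})$ | $\tilde O(T^{0.93})$ |
| Kitamura et al. | online | $\tilde O(T^{6/7})$ | $\tilde O(T^{6/7})$ |
| Zuo et al., as stated | online | $\tilde O(T^{5/6})$ | $\tilde O(1)$ |
| **Theorem 4.3**, same schedule | online, two constraints | $\tilde\Omega(T)$ | $\tilde\Omega(T)$ |
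| **Theorem 4.5**, new schedule | online | $O(T^{4/5+\varepsilon})$ | $\tilde O(1)$ |
| **Theorem 4.1**, all admissible schedules | online or known model | $\Omega(T^{3/5})$ | whenever $T^{o(1)}$ |
| **Theorem 4.1**, new schedule | known model, one constraint | $O(T^{3/5+\varepsilon})$ | $O(1)$ |

*Table 1. Worst-case bounds for regularized primal-dual methods.*

## 2 Preliminaries

**Notation.** We write $[z]_+=\max\{z,0\}$. Constants $C$, the symbols $\lesssim,\asymp,O,o$ and the word "large" may depend on $S,A,H,m,\Xi$ and the schedule. In lower bounds they may also depend on the fixed confidence level $\delta$. They never depend on $T$ or on other features of the instance. Tildes hide powers of $\log T$.

**CMDPs.** There are $S$ states, $A$ actions $x$, a horizon $H$ and transitions $p$. The reward $r$ and the constraint functions $d_1,\dots,d_m$ take values in $[0,1]$, and the thresholds are $\alpha_i\in[0,H]$. For a payoff $l$, the usual value functions are $Q^\pi_{l,h}$ and $V^\pi_{l,h}$, and $V_l^\pi$ is the value at the initial state. The policy $\pi^\star$ maximizes $V_r^\pi$ subject to $V^\pi_{d_i}\ge\alpha_i$ for all $i$.

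Let $P_\pi$ be the trajectory law and put $\mathrm{KL}(\pi\|\pi')=\mathrm{KL}(P_\pi\|P_{\pi'})$. Write $\psi^\pi=-\log\pi$, $\Psi^\pi=\sum_h\psi_h^\pi(s_h,x_h)$ and $\mathcal H(\pi)=\mathbb E_\pi\Psi^\pi$. Note that $\mathbb E_\pi(\Psi^\pi)^2\lesssim1$.

**Training protocol.** The learner plays $\pi_t$ in episode $t$, and we abbreviate $\psi_t=\psi^{\pi_t}$. The strong metrics are
$$\mathcal R_T(r)=\sum_{t\le T}[V_r^{\pi^\star}-V_r^{\pi_t}]_+,\qquad \mathcal R_T(d)=\max_i\sum_{t\le T}[\alpha_i-V_{d_i}^{\pi_t}]_+ .$$

**Assumption 2.1.** Some policy satisfies $V_{d_i}^{\pi}\ge\alpha_i+\Xi$ for all $i$, where $\Xi>0$.

## 3 FlexDOME and the Hard Instances

### 3.1 The Primal-Dual Scheme

FlexDOME starts from the uniform policy and $\lambda_1=0$. With $\mathcal C=[0,4H/\Xi]^m$, it updates
$$\pi_{t+1,h}(x|s)\propto\pi_{t,h}(x|s)\,e^{\eta_t\hat Q_h^t(s,x)},\qquad \lambda_{t+1}=\mathrm{Proj}_{\mathcal C}(\lambda_t-\eta_tG_t),$$
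where $\hat Q^t=\hat Q^t_r+\lambda_t^\top\hat Q^t_d+\tau_t\hat Q^t_\psi$ and $G_t=\tau_t\lambda_t+\hat V^t_d-\hat\alpha_t-\epsilon_t\mathbf 1$.

**Definition 3.1.** A schedule is *admissible* if
$$\eta_t=t^{-a},\qquad\tau_t=t^{-b},\qquad\epsilon_t=Kt^{-c}\log^\kappa(K't),$$
with $K>0$, $K'>1$, $\kappa\ge0$, $0<c\le b<a\le1-b$, and $\epsilon_t\ge2\tau_t$ for large $t$.

The analysis of Zuo et al. needs these restrictions on the decay rates as well. Its initial error vanishes only if $a+b\le1$, its optimization error vanishes only if $b<a$, and its margin must exceed the bias $4H\tau_t/\Xi$. Admissibility implies $b<1/2$ and $\eta_t\tau_t\ge1/t$. The *original schedule* has $a=5/6$, $b=c=1/6$ and $\kappa=1/4$.

### 3.2 Estimates

The **online** version uses empirical means $\hat r,\hat d,\hat p,\hat\alpha_t$ and the recursions
$$\hat Q^t_{l,h}=\min\{\hat l_h+\phi_{t,h}+\hat p_h\hat V^t_{l,h+1},\,H-h+1\}\qquad(l=r,d_1,\dots,d_m),$$
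$$\hat Q^t_{\psi,h}=\psi_{t,h}+\min\{\phi^p_{t,h}\log A+\hat p_h\hat V^t_{\psi,h+1},\,(H-h+1)\log A\}.$$
Here $\hat V^t$ averages $\hat Q^t$ over $\pi_t$. Each of the bonuses $\phi_t^p\le\phi_t$ has the form $\sqrt{L'/\max\{1,N_t\}}$, where $N_t$ is the visit count and $L'\asymp L:=\log(T/\delta)$ does not depend on $t$.

The **known-model** version uses the true values and thresholds. Zuo et al. prove their last-iterate theorem for this version.

### 3.3 Hard Instances

For $m\in\{1,2\}$ we define a bandit $\mathcal B_m(n,\Gamma)$, so $S=H=1$, with noiseless observations. It has a safe arm $\oplus$, an unsafe arm $\ominus$, and a set $B$ of $m$ base arms. Let $\chi=1_\oplus-1_\ominus$.

- For $m=1$, set $d_1=\frac12+\frac\chi8$.
- For $m=2$, let $f$ equal $+1$ and $-1$ on the two base arms and $0$ elsewhere. With $\varsigma=\Gamma^3$, set $d_1=\frac12+\frac\chi8-\varsigma f$ and $d_2=\frac12+\frac\chi8+3\varsigma f$.

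In both cases,
$$r=\tfrac12-\sum_i\big(d_i-\tfrac12\big)-\Gamma 1_\ominus,\qquad \alpha_i=\tfrac12-(\epsilon_n-\tau_n).$$
The arm $\oplus$ verifies Assumption 2.1 with $\Xi=1/8$. At $\lambda=\mathbf 1$ all arms tie, except that $\ominus$ is worse by $\Gamma$. Before episode $n$ the margin forces some weight onto $\oplus$, and afterwards it does not.

## 4 Theoretical Analysis

We state the results, present the key lemmas, and prove the main theorem. The remaining proofs are in the appendices. Every lower bound holds for the known-model version and, with probability at least $1-1/T$, for the online version.

### 4.1 Strong Regret Bounds

**Theorem 4.1 (Sharp threshold).** *Fix an admissible schedule and let $m=1$.*

1. *For every large $T$, some three-armed instance with $\Xi=1/8$ has $\mathcal R_T(r)\gtrsim T^{1-c}$.*
2. *If $2a+4b>2+c$, then for every large $T$ some such instance has $\mathcal R_T(d)\gtrsim T^{a-c/2}$.*
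3. *If $2a+4b<2+c$ and $c<b$, the known-model version has $\mathcal R_T(d)=O(1)$ and $\mathcal R_T(r)=\tilde O(T^{1-c})$ on every CMDP satisfying Assumption 2.1.*

**Corollary 4.2.** *An admissible schedule with worst-case strong violation $T^{o(1)}$ has worst-case strong regret $\Omega(T^{3/5})$. With a known model and one constraint, $O(1)$ violation and $O(T^{3/5+\varepsilon})$ regret are attainable for every $\varepsilon>0$.*

*Proof.* Part 2 forces $5c<2a+4b-c\le2$, and part 1 then applies. Conversely, part 3 covers $(a,b,c)=\frac25(1,1,1)-\frac\varepsilon3(1,2,3)$ with $\kappa=0$ and $\varepsilon$ small. ∎

**Theorem 4.3 (The original schedule).** *Under the original schedule, for every large $T$ there is an instance with $S=H=1$, $A=4$, $m=2$ and $\Xi=1/8$ on which*
$$\min\{\mathcal R_T(r),\mathcal R_T(d)\}\ge T/\log^CT.$$

**Remark 4.4.** This contradicts both bounds in Theorem 4.1 of Zuo et al., whose hidden factors involve only $S,A,H,m,\Xi,\delta$ and $\log T$. The gap is in their Lemma 4.5. Its one-step inequality compares $(\pi_{t+1},\lambda_{t+1})$ with the saddle point of episode $t$, but the induction needs the saddle point of episode $t+1$. Our instances depend on $T$, so they do not exclude asymptotic bounds with instance-dependent constants.

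### 4.2 Last-Iterate Convergence

**Theorem 4.5.** *Fix an admissible schedule with $c<b$. In each case below, $\pi_t$ is feasible and $V_r^{\pi^\star}-V_r^{\pi_t}\lesssim\epsilon_t$.*

1. *The model is known, $m=1$, $2a+4b<2+c$, and $t\ge C$.*
2. *The algorithm is online, $m$ is arbitrary, $a>b+2c$ and $a+2b<1$. The conclusion holds with probability $1-\delta$, simultaneously for $CL^{2/(a-b-2c)}\le t\le T$.*

Case 2 allows stochastic thresholds and any $c<1/5$: take $b=c+\varepsilon$ and $a=3c+2\varepsilon$ with $\varepsilon$ small. It therefore restores $\tilde O(1)$ violation, with a regret exponent arbitrarily close to $4/5$.

### 4.3 Analysis Sketch

Fix a large $n$. Write $\ell=\log n$, and let $\eta,\tau,\epsilon,\Lambda$ denote the values at episode $n$. Then
$$\Lambda^2/\epsilon=n^{2a+4b-2-c+o(1)}.$$

For the lower bounds, take $n=\lfloor T/2\rfloor$, a large constant $M\ge4$, and $\sqrt\epsilon\,\ell^2\le\Gamma\le\ell^{-M}$. We use $m=2$ only with the original schedule and $\Gamma=\ell^{-M}$. Define
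$$\theta_t(x)=\log\pi_t(x)-\tfrac1m\sum_{x'\in B}\log\pi_t(x'),\qquad w_t=\mathbf 1^\top(\lambda_t-\mathbf 1),\qquad\mu_t=k^\top(\lambda_t-\mathbf 1),$$
where $k=1$ if $m=1$ and $k=(\frac34,\frac14)$ if $m=2$. In both cases $k^\top d=\frac12+\frac\chi8$.

**Lemma 4.6 (Late arrival).** *On $\mathcal B_m(n,\Gamma)$ we have $\pi_t(\ominus)\le n^{-2}$ for $n/2\le t\le3n/4$. For $n/2\le t\le2n$,*
$$\theta_{t+1}(\ominus)=(1-\eta_t\tau_t)\theta_t(\ominus)-\eta_t\big(w_t/8+O(\Gamma)\big),\tag{1}$$
*and, before projection,*
$$\mu_{t+1}=\mu_t+\eta_t\big((\tfrac18+o(1))\pi_t(\ominus)+O(\pi_t(\oplus)+\epsilon)\big).\tag{2}$$
*Suppose further that $2a+4b>2+c$ and $\Gamma=\min\{\Lambda,1\}\ell^{-M}$, and put $v=\Gamma\ell$. Then there is $t_2=(1+o(1))n$ with*
$$\theta_{t_2}(\ominus)=-2\ell+o(1),\qquad\mu_{t_2}\le-(1-o(1))v.$$
*Moreover, $\pi_t(\ominus)\le n^{-2}$ on $[n/2,t_2)$, and $\pi_t(\oplus)\le n^{-2}$ whenever $\eta\tau|t-t_2|=o(\Gamma)$.*

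So the unsafe arm is already underpriced by order $v$ when it starts to receive weight.

For the upper bounds, let $(\bar\pi,\bar\lambda)$ be the saddle point, over policies and $\lambda\in\mathcal C$, of
$$\mathcal L(\pi,\lambda)=V_r^\pi+\lambda^\top(V_d^\pi-\alpha-\epsilon\mathbf 1)+\tau\mathcal H(\pi)+\tfrac\tau2\|\lambda\|^2 .$$
This comparator is frozen at episode $n$. Put
$$\Phi_t=\mathrm{KL}(\bar\pi\|\pi_t)+\tfrac12\|\lambda_t-\bar\lambda\|^2,\qquad\mathcal K_t=\mathrm{KL}(\pi_t\|\bar\pi),$$
$$\rho^2=\tau+\Lambda^2\ell^4,\qquad\mathcal I=\big[n-\lceil\ell^2/(\eta\tau)\rceil,\;n\big].$$

**Lemma 4.7 (Tracking).** *Let $a+b<1$. Then $V_{d_i}^{\bar\pi}\ge\alpha_i+\epsilon-O(\tau)$ and $V_r^{\pi^\star}-V_r^{\bar\pi}\lesssim\epsilon$. Online, on the event of Lemma A.1, $\Phi_n\lesssim\Lambda^2\ell^4+L^2\eta/\tau$. With a known model, $\Phi_t\lesssim\rho^2$ on $\mathcal I$ and $\sum_{t\in\mathcal I}\eta\tau\mathcal K_t\lesssim\rho^2\ell^2$.*

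Pinsker's inequality turns this into an error of order $\rho$. The next lemma improves it to $\rho^2$, up to logarithms.

**Lemma 4.8 (Quadratic error).** *Under the assumptions of Theorem 4.5(1),*
$$V_d^{\pi_n}\ge\alpha+\epsilon-C\rho^2\ell^3,\qquad V_r^{\bar\pi}-V_r^{\pi_n}\lesssim\rho^2\ell^3 .$$

### 4.4 Proof of the Main Theorem

**Strong regret.** Take $\mathcal B_1(n,\ell^{-M})$. The policy with weight $8(\epsilon-\tau)$ on $\ominus$ and the rest on the base arm is feasible. It earns $\frac12+(\epsilon-\tau)(1-8\Gamma)$. By Lemma 4.6, the algorithm earns at most $\frac12+n^{-2}$ on $[n/2,3n/4]$. This proves part 1.

**Strong violation.** Take $\Gamma$, $v$ and $t_2$ from Lemma 4.6, and consider the $\lceil\ell^2/(v\eta)\rceil$ episodes after $t_2$. On this interval $\pi_t(\oplus)\le n^{-2}$, because $\tau\ell^2/v=o(\Gamma)$.

Suppose $\mu_t\le-v/2$ throughout the interval. By (1), $\theta_t(\ominus)$ rises by $\Omega(\eta v)$ per episode whenever it is at most $1$. It is therefore nonnegative on the second half of the interval, where $\pi_t(\ominus)\ge1/3$. By (2), $\mu_t$ then rises by $\Omega(\ell^2/v)$, which is impossible.

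Hence $\lambda_t$ rises by at least $v/3$ within the interval. Since the estimates are optimistic,
$$\lambda_{t+1}-\lambda_t\le\eta_t\big([\alpha-V_d^{\pi_t}]_++\epsilon_t\big).$$
The margins contribute only $O(\epsilon\ell^2/v)=o(v)$. Therefore $\mathcal R_T(d)\gtrsim v/\eta\ge\sqrt\epsilon/\eta$, which proves part 2.

**Safe schedules.** Under the assumptions of part 3, $\rho^2\ell^3=o(\epsilon)$. Lemmas 4.7 and 4.8 give Theorem 4.5(1), and summing over episodes gives part 3.

For Theorem 4.5(2), we have $\tau+\Lambda\ell^2=o(\epsilon)$. After the stated burn-in, $L\sqrt{\eta/\tau}$ is as small a multiple of $\epsilon$ as we wish. Each value of $\pi_n$ is within $H\sqrt{2\Phi_n}$ of the corresponding value of $\bar\pi$, so Lemma 4.7 completes the proof. ∎

## 5 Conclusion

A decaying margin moves the saddle point that the algorithm follows, and it must be large enough to cover the resulting lag. This limits admissible schedules to regret exponent $3/5$, which is exact for a known model with one constraint. For the online algorithm we place the exponent in $[3/5,4/5]$ but do not determine it. The exact exponent for several constraints, and schedules outside Definition 3.1, also remain open.

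## Appendix A. Preparation Lemmas

**Lemma A.1 (Residuals).** *Let $y_t=r+\lambda_t^\top d+\tau_t\psi_t$. With probability $1-\delta$, for all $t\le T$,*
$$\hat Q^t=Q^{\pi_t}_{y_t+e_t},\qquad G_t=\tau_t\lambda_t+V_d^{\pi_t}-\alpha-\epsilon_t\mathbf 1+\xi_t,$$
*where $e_t\ge0$ and the numbers $\beta_t^2:=\mathbb E_{\pi_t}(\sum_he_{t,h})^2+\|\xi_t\|^2$ satisfy $\sum_{t\le T}\beta_t^2\lesssim L^2$. On $\mathcal B_m$ this holds with probability $1-1/T$. With a known model, $\beta_t=0$.*

*Proof.* Let $q_j$ be the occupancy measure of $\pi_j$. On the success event of Zuo et al. (Appendix D), which has probability at least $1-\delta$, we have $|\hat l-l|\le\phi_t-\phi_t^p$, $H\|\hat p-p\|_1\le\phi_t^p$, $\|\hat\alpha_t-\alpha\|^2\lesssim L/t$, and
$$N_t\ge\tfrac12\sum_{j<t}q_j-O(L).\tag{3}$$
On $\mathcal B_m$ only (3) is random, and it holds with probability $1-1/T$ (Dann et al., 2017).

For $l\in\{r,d_i,\psi_t\}$, the residual $\hat Q^t_{l,h}-l_h-p_h\hat V^t_{l,h+1}$ then lies in $[0,C\min\{1,\phi_t\}]$. It is nonnegative because both arguments of the truncation dominate the true backup. This gives the representation. By (3), $\min\{1,\phi_t^2\}\lesssim L/(L+\sum_{j<t}q_j)$. Multiplying by $q_t$ and summing gives $O(L\log T)$. ∎

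We work on this event from now on.

**Lemma A.2 (One step).** *We have $\tau_t\psi_t\lesssim1$, and $\log\pi_t$ changes by $O(\eta_t)$ per episode. For every policy $\pi'$,*
$$\mathrm{KL}(\pi'\|\pi_{t+1})-\mathrm{KL}(\pi'\|\pi_t)\le\eta_t\big(V^{\pi_t}_{y_t+e_t}-V^{\pi'}_{y_t+e_t}\big)+C\eta_t^2\,\mathbb E_{\pi'}\sum_h\mathrm{Var}_{\pi_t}\hat Q^t_h(s_h,\cdot).\tag{4}$$

*Proof.* The function $\hat Q^t-\tau_t\psi_t$ is bounded. So the range $o_t$ of the logits at a state satisfies $o_{t+1}\le(1-\eta_t\tau_t)o_t+C\eta_t$, which gives $o_t\le C/\tau_t$. Hence $\hat Q^t$ is bounded, and
$$\log\pi_{t+1}-\log\pi_t=\eta_t(\hat Q^t-\hat V^t)-O(\eta_t^2\mathrm{Var}_{\pi_t}\hat Q^t).$$
Take expectations under $\pi'$ and apply the performance difference identity. ∎

**Lemma A.3 (Change of measure).** *Let $X\ge0$ and $\mathsf h=\|\sqrt P-\sqrt{P'}\|_2$, so that $\mathsf h^2\le\mathrm{KL}(P'\|P)$. Then*
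$$\mathbb E_PX-\mathbb E_{P'}X\le2\mathsf h\sqrt{\mathbb E_PX^2},\qquad\mathbb E_PX\le2\mathbb E_{P'}X+2\mathsf h^2\max X.$$

*Proof.* These standard bounds follow from $P-P'\le2\sqrt P(\sqrt P-\sqrt{P'})$ and $P\le2P'+2(\sqrt P-\sqrt{P'})^2$. ∎

**Lemma A.4 (Recursion).** *Suppose nonnegative sequences with $\gamma_t\le1/2$ satisfy*
$$\sqrt{E_{t+1}}\le\sqrt{(1+\varrho_t)\big[(1-\gamma_t)E_t+X_t\sqrt{E_t}+Y_t\big]}+X_t',\qquad\sum_t\varrho_t\lesssim1.$$
*Then $\sqrt{E_t}\lesssim\sqrt{\bar E_t}+\sum_{j<t}(X_j+X_j')$, where $\bar E_{t+1}=(1-\gamma_t)\bar E_t+Y_t$ has the same initial value as $E$.*

*Proof.* Dividing $E_t$ by $\prod_{j<t}(1+\varrho_j)$ reduces to $\varrho=0$. Now induct, using $(1-\gamma)E+X\sqrt E\le(\sqrt{(1-\gamma)E}+X)^2$ and the triangle inequality in $\mathbb R^2$. ∎

## Appendix B. Proof of Lemma 4.6

For a known model, set $\phi_t=0$ below. Let $\bar d_t=\hat Q_d^t$, and let
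$$\bar y_t(\nu)=\hat Q^t-\tau_t\psi_t+(\nu-\lambda_t)^\top\bar d_t$$
be the optimistic payoff at multiplier $\nu$. For a distribution $q$ on arms and $\nu\in\mathcal C$, put $D_t(q,\nu)=\langle q,\psi_t\rangle+\frac12\|\lambda_t-\nu\|^2$. Adding (4) to the projected gradient inequality gives
$$\begin{aligned}D_{t+1}(q,\nu)\le{}&(1-\eta_t\tau_t)D_t(q,\nu)+\eta_t\big[\langle\pi_t-q,\bar y_t(\nu)\rangle+\tau_t\mathcal H(\pi_t)\big]\\&-\eta_t(\lambda_t-\nu)^\top\big(\tau_t\nu+\langle q,\bar d_t\rangle-\alpha-\epsilon_t\mathbf 1\big)+R_t,\end{aligned}\tag{5}$$
where $R_t\lesssim\eta_t^2(\mathrm{Var}_{\pi_t}\hat Q^t+\|G_t\|^2)\lesssim\eta_t^2$.

The bonus terms in (5) that involve $q$ add up to $-\eta_t\langle q,e_t\rangle\le0$. So (5) also holds with the true payoffs, at an extra cost of $O(\eta_t\beta_t)$.

### B.1 All arms are explored early

We claim that for $\sqrt n\le t\le2n$,
$$\phi_t\le\bar\phi:=C\Gamma^{1/(2b)}\sqrt\ell=o(\Gamma),\qquad N_t(x)\gtrsim t\quad(x\in B).\tag{6}$$

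Put $F_t^0=(\epsilon_t-\tau_t)-(\epsilon-\tau)$. Beyond a constant time $t_*$, we have $F_t^0\le1/32$ and $F^0_t-F^0_{t+1}\asymp\epsilon_t/t$.

Fix $u\in\{0,\frac14\}$. For $t_*\le t\le n$, let $q_t^u$ put weight $u+8F_t^0$ on $\oplus$, weight $u$ on $\ominus$, and the rest evenly on $B$. Apply the true-payoff form of (5) with $\nu=\mathbf 1$. The last inner product vanishes, and the square bracket is $O(\tau_t+u\Gamma)$. Also $q^u_{t+1}\le(1+32(F^0_t-F^0_{t+1}))q^u_t$, and these factors have bounded product.

Use $\beta_t\le\tau_t+\beta_t^2/\tau_t$, the bound $\prod_{j<i<t}(1-\eta_i\tau_i)\le j/(t-1)$, and the fact that $j\eta_j/\tau_j$ is increasing. Unrolling gives
$$D_t(q_t^u,\mathbf 1)\lesssim1+u\Gamma/\tau_t+L^2\eta_t/\tau_t.\tag{7}$$

Let $n_0=\Gamma^{-1/b}\in[\ell^{M/b},\sqrt n]$. If $M$ is large, the last term of (7) is bounded for $t\ge n_0/2$. Taking $u=\frac14$ shows that every arm has probability $\Omega(1)$ on $[n_0/2,n_0]$. Taking $u=0$ shows the same for the base arms on $[n_0/2,n]$. Now (3) gives (6). In particular, truncation is inactive after episode $\sqrt n$.

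### B.2 The iterates settle before the margin runs out

Let $\phi_t(B)$ be the average bonus of the base arms, and put $F_t=F_t^0-\phi_t(B)$. By (6), $\phi_t(B)\lesssim\sqrt{\ell/t}$, and its decrements are $O(\sqrt\ell\,t^{-3/2})=o(\epsilon_t/t)$. Hence $F_t-F_{t+1}\asymp\epsilon_t/t$ on $[\sqrt n,2n]$, and $F_t$ first becomes nonpositive at some $t_0=(1-o(1))n$.

With $I_t=\sum_{t_0\le j<t}\eta_j|F_j|$, we claim that
$$\|\lambda_t-\mathbf 1\|+\|\pi_t-\mathrm{unif}_B\|_1\le o(\Gamma)+CI_t\qquad(n/4\le t\le2n).\tag{8}$$

*Comparator.* Put $\sigma_t=\phi_t(\oplus)-\phi_t(B)$. Let $q_t$ put weight $[F_t]_+/(\frac18+\sigma_t)$ on $\oplus$ and the rest evenly on $B$. For a fixed $\kappa_0\in[0,\log A]$,
$$\bar y_t(\mathbf 1+zk)=\text{const}+z\chi/8-\Gamma1_\ominus+(1+m+z+\kappa_0\tau_t)\phi_t .$$
Choose $\nu_t=\mathbf 1+z_tk$ so that $\oplus$ is worse than the base average by exactly $\tau_t\ell$:
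$$z_t=-\frac{\tau_t\ell+(1+m+\kappa_0\tau_t)\sigma_t}{1/8+\sigma_t}.$$
Each bonus is nonincreasing in $t$. So on $[\sqrt n,2n]$, both the size and the total variation of $z_t$ are $O(\bar\phi+\sqrt\tau\ell)=o(\Gamma)$. At $\nu_t$, the arm $\ominus$ is worse than the base average by at least $\Gamma/2\ge\tau_t\ell$.

*One step.* Let $E_t=D_t(q_t,\nu_t)-\log m$. Since $\mathcal H(q_t)\ge\log m$, we have $E_t\ge\mathrm{KL}(q_t\|\pi_t)+\frac12\|\lambda_t-\nu_t\|^2$. We bound the terms of (5) in turn.

- The inequality $\langle\pi,y\rangle+\tau_t\mathcal H(\pi)\le\tau_t\log\sum_xe^{y(x)/\tau_t}$ bounds the square bracket by $\tau_t(\log m+O(\epsilon_t\ell))$. For $m=2$, the base payoffs differ by $O(\phi_t(B))$, which is $O(\tau_t\epsilon_t)$ under the original schedule.
- The vector in the last inner product is $\tau_tz_tk+[-F_t]_+\mathbf 1$.
- For $m=1$, $R_t\lesssim\eta_t^2(1-\pi_t(B)+\epsilon_t)\lesssim\eta_t^2(E_t+\epsilon_t)$. For $m=2$, $R_t\lesssim\eta_t^2\lesssim\eta_t\tau_t\epsilon_t$.

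Moreover, $q_{t+1}\le(1+\varrho_t)q_t$ with $\varrho_t\lesssim|\sigma_{t+1}-\sigma_t|+F_t-F_{t+1}$. The sum of the $\varrho_t$ is $o(1)$. For $m=2$ it is $o(\Gamma^2)$, because then $\bar\phi=C\Gamma^3\sqrt\ell$.

*Unrolling.* Lemma A.4 applies with $\gamma_t=(1-o(1))\eta_t\tau_t$ and
$$X_t=C\eta_t[-F_t]_+,\qquad X_t'=|z_{t+1}-z_t|,\qquad Y_t=\eta_t\tau_t\big(C\epsilon_t\ell+o(\Gamma^2)\big)+\varrho_t\log m.$$
Start at $t=\lceil\sqrt n\rceil$, where $q_t\le2q_t^0$ and so $E_t=O(1)$ by (7). Since $\gamma_t\ge(1-o(1))/t$ and $\epsilon_{t+1}\ge(1-\frac1{2t})\epsilon_t$, we obtain for $t\ge n/4$ that
$$\bar E_t\lesssim n^{-1/2+o(1)}+\epsilon\ell+o(\Gamma^2)=o(\Gamma^2).$$
Pinsker's inequality gives (8).

### B.3 The multiplier falls before the policy responds

For $t\ge\sqrt n$ and $x\in\{\oplus,\ominus\}$, the policy update reads
$$\theta_{t+1}(x)=(1-\eta_t\tau_t)\theta_t(x)+\eta_t\big(\chi(x)w_t/8-\Gamma1_\ominus(x)+O(\bar\phi)\big).\tag{9}$$
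Before projection, the dual update reads
$$\mu_{t+1}=(1-\eta_t\tau_t)\mu_t+\eta_t\Big(F_t+(\tfrac18+o(1))\pi_t(\ominus)-(\tfrac18+o(1))\pi_t(\oplus)+(m-1)O(\phi_t(B))\Big).\tag{10}$$
These imply (1) and (2).

Adding the two equations (9) cancels $w_t$. Unrolling from $\sqrt n$ gives
$$-\theta_t(\oplus)-\theta_t(\ominus)\asymp\Gamma/\tau\qquad(n/4\le t\le2n).\tag{11}$$
On $[n/4,t_0]$, (8) shows that $w_t=o(\Gamma)$ and that both logits are negative. By (9) and (11), $-\theta_t(\ominus)\asymp\Gamma/\tau$ on $[n/2,t_0]$. Since $\pi_t(x)\le e^{\theta_t(x)}$ and $\Gamma/\tau\ge\tau^{-1/2}$, the first claim of the lemma follows.

Now let $\Gamma=\min\{\Lambda,1\}\ell^{-M}$, and measure time by $s_t=\eta\tau(t-t_0)$. Then $I_t\asymp\Lambda s_t^2$ for $t_0+2\le t\le2n$.

Let $t_1$ be the first time with $I_t\ge v$, so that $s_{t_1}\asymp\sqrt{v/\Lambda}=o(1/\ell)$. On $[t_0,t_1]$, (8) gives $\|\lambda_t-\mathbf 1\|=O(v)$. Hence there is no projection, and $\theta_t(\ominus)$ changes by only $O(vs_{t_1}/\tau)=o(\Gamma/\tau)$. The last term of (10) contributes at most $n^{-1/3+o(1)}$ in total, and only when $m=2$. Summing (10) therefore gives $\mu_{t_1}\le-(1-o(1))v$.

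Let $t_2$ be the first later time with $\theta_t(\ominus)\ge-2\ell$. For $m=2$ we have $\Lambda\asymp\ell^{1/4}$, so (8) gives
$$\lambda_t=\mathbf 1+o(1),\quad\pi_t=\mathrm{unif}_B+o(1)\qquad(t\ge n/4,\ s_t\le\ell^{-1/2}).\tag{12}$$
For $m=1$, projection at zero leaves $\mu=-1$. In either case, (10) preserves $\mu_t\le-(1-o(1))v$ as long as $t\le t_2$ and $s_t\le\ell^{-1/2}$.

For $m=1$ we have $w_t=\mu_t$. For $m=2$, let $\zeta_t$ be half the log-ratio of the probabilities of the base arms with $f=1$ and $f=-1$, and put $\mu_t'=(-\frac12,\frac32)(\lambda_t-\mathbf 1)$. Then
$$w_t=\tfrac25(4\mu_t+\mu_t'),\qquad\zeta_{t+1}=(1-\eta_t\tau_t)\zeta_t+\eta_t\big(2\varsigma\mu_t'+O(\phi_t(B))\big).\tag{13}$$
By (12), $\zeta_t=o(1)$. So the partial sums of $\eta_t\mu_t'$ are $O(1/\varsigma)=o(\Gamma/\tau)$.

In both cases, summing (9) yields
$$\theta_t(\ominus)\ge-C\Gamma/\tau+\Omega\big(v(s_t-s_{t_1})/\tau\big).$$
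Thus $t_2$ exists and $s_{t_2}\lesssim1/\ell$. Finally, (11) gives $-\theta_{t_2}(\oplus)\gtrsim\Gamma/\tau$. Logits move by $O(\eta)$ per episode, which proves the claim about $\oplus$. ∎

## Appendix C. Proof of Theorem 4.3

Use $\mathcal B_2(n,\Gamma)$ with $\Gamma=\ell^{-M}$, and let $N=\lceil\Gamma^3n\rceil$. On $[t_2-N,t_2+2N]$, we have (12) and $\pi_t(\oplus)\le n^{-2}$. The updates become
$$\begin{aligned}\mu_{t+1}&=\mu_t+\eta_t\big(j_t+O(\epsilon)\big),\\ \mu'_{t+1}&=\mu'_t+\eta_t\big(j_t-5\varsigma\pi_t(B)\tanh\zeta_t+O(\epsilon)\big),\\ \zeta_{t+1}&=\zeta_t+\eta_t\big(2\varsigma\mu_t'+O(\epsilon)\big),\end{aligned}\tag{14}$$
where $j_t=(\frac18+o(1))\pi_t(\ominus)=(\frac1{16}+o(1))e^{\theta_t(\ominus)}$.

Call an episode *quiet* if $\pi_t(\ominus)\le n^{-2}$, and define the energy
$$W_t=\mu_t'^2+5\log\cosh\zeta_t.$$
By (14), $\mu_t$ and $W_t$ change by $O(\eta\epsilon)$ in a quiet episode. Over $N$ quiet episodes they change by $O(\Gamma^3\ell^{1/4})=o(\Gamma^2)$.

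**Step 1: there are $N$ consecutive quiet episodes with $W_t\ge\Gamma^2/2$.** If $W_{t_2}\ge\Gamma^2$, take the $N$ episodes before $t_2$.

Otherwise $\mu'_{t_2}$ and $\zeta_{t_2}$ are $o(U)$, where $U=-\mu_{t_2}\gtrsim v$. Put $t_3=t_2+\lceil\ell^2/(v\eta)\rceil$ and $\iota_t=\sum_{t_2\le i<t}\eta_ij_i$, and abbreviate $\theta_t=\theta_t(\ominus)$. Since $(\varsigma+\epsilon)\ell^2/v=o(U)$, equations (1), (13) and (14) give, on $[t_2,t_3]$,
$$\mu_t=-U+\iota_t+o(U),\qquad\mu_t'=\iota_t+o(U),\qquad\zeta_t=o(U),$$
$$\theta_{t+1}-\theta_t=\eta_t\big(U/5-\iota_t/4+o(U)\big).$$
Multiply the last equation by $e^{\theta_t}$ and sum. The increments of $\iota_t$ are $O(\eta)=o(U)$, so while $\iota_t\le2U$,
$$e^{\theta_t}=\tfrac{16}5U\iota_t-2\iota_t^2+o(U^2).\tag{15}$$
In particular, the increasing sequence $\iota_t$ stays below $(\frac85+o(1))U$. It passes through three phases.

- While $\iota_t\le U/2$, $\theta_t$ rises by $\Omega(\eta U)$ per episode and stays negative. This lasts $O(\ell/(\eta U))$ episodes.
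- While $U/2\le\iota_t\le U$, (15) gives $j_t\gtrsim U^2$. This lasts $O(1/(\eta U))$ episodes.
- Afterwards, $\theta_t$ falls by $\Omega(\eta U)$ per episode.

Hence $\theta_{t_3}\le-2\ell$, and (15) forces $\iota_{t_3}=(\frac85+o(1))U$. Therefore
$$\mu_{t_3}=(\tfrac35+o(1))U,\qquad\sqrt{W_{t_3}}=(\tfrac85+o(1))U.$$
For up to $N$ further quiet episodes, these two values persist, so $4\mu_t+\mu_t'\ge(\frac45-o(1))U$. By (1) and (13), this keeps $\theta_t\le-2\ell$. By induction, the $N$ episodes after $t_3$ are quiet, and $W_t\ge\Gamma^2$ on them.

**Step 2: the oscillation causes both regret and violation.** Let $\mathrm{av}$ denote the $\eta_t$-weighted average over these episodes. Their total weight is of order $\Gamma^3n^{1/6}$. Telescoping $\mu_t'$ and $\mu_t'\zeta_t$ with (14), and dividing by $\varsigma$, gives
$$|\mathrm{av}\tanh\zeta_t|+|\mathrm{av}(2\mu_t'^2-5\zeta_t\tanh\zeta_t)|\le n^{-1/6+o(1)}.$$
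Together with $W_t\ge\Gamma^2/2$, the bound on the second term gives $\mathrm{av}\,\zeta_t^2\gtrsim\Gamma^2$. Since $|\zeta_t|\le1$, the bound on the first term then gives $\mathrm{av}[\tanh\zeta_t]_+\gtrsim\Gamma^2$.

The policy $\mathrm{unif}_B$ is feasible and earns $\frac12$. So in each of these episodes,
$$\alpha_1-V_{d_1}^{\pi_t}=\varsigma\tanh\zeta_t-O(\epsilon),\qquad V_r^{\pi^\star}-V_r^{\pi_t}\ge2\varsigma\tanh\zeta_t-O(\epsilon).$$
Both strong metrics are therefore $\Omega(N\varsigma\Gamma^2)=\Omega(n\ell^{-8M})$. ∎

## Appendix D. Last-Iterate Convergence

### D.1 Proof of Lemma 4.7

**The saddle point.** We take $\bar\pi$ to be the soft-optimal policy for $r+\bar\lambda^\top d$ at every state, and write $\bar\psi=\psi^{\bar\pi}$ and $\bar\Psi=\Psi^{\bar\pi}$. The soft Bellman equation gives $\tau\bar\psi\lesssim1$. It also shows that the payoffs $r+\bar\lambda^\top d$ and $-\tau\bar\psi$ have the same advantages under every policy, and values that differ by a constant.

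For every $\pi$ we have $\mathcal L(\pi,\bar\lambda)\le\mathcal L(\bar\pi,0)\le V_r^{\bar\pi}+\tau H\log A$. The Slater policy gives $\|\bar\lambda\|_1\le2H/\Xi$ for large $n$. The policy $\pi^\star$ gives $V_r^{\pi^\star}-V_r^{\bar\pi}\lesssim\epsilon$. The upper boundary of $\mathcal C$ is thus inactive, and
$$\bar G:=\tau\bar\lambda+V_d^{\bar\pi}-\alpha-\epsilon\mathbf 1\ge0,\qquad\bar\lambda^\top\bar G=0.\tag{16}$$

Replacing $r+\bar\lambda^\top d$ by $-\tau\bar\psi$, we obtain for every $\pi'$
$$\begin{aligned}V_{y_t}^{\pi_t}-V_{y_t}^{\pi'}={}&(\lambda_t-\bar\lambda)^\top(V_d^{\pi_t}-V_d^{\pi'})+(\tau_t-\tau)(\mathbb E_{\pi_t}-\mathbb E_{\pi'})\Psi^{\pi_t}\\&-\tau\big[\mathcal K_t+\mathrm{KL}(\pi'\|\pi_t)-\mathrm{KL}(\pi'\|\bar\pi)\big].\end{aligned}\tag{17}$$

**Contraction.** For $n/2\le t\le n$, both $\tau_t-\tau$ and $\epsilon_t-\epsilon$ are nonnegative and $O(\Delta_t)$, where $\Delta_t=\epsilon(n-t)/n$. Since $\bar\lambda=\mathrm{Proj}_{\mathcal C}(\bar\lambda-\eta_t\bar G)$,
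$$\|\lambda_{t+1}-\bar\lambda\|\le\|\lambda_t-\bar\lambda-\eta_t(G_t-\bar G)\|.$$
Square this and add (4) with $\pi'=\bar\pi$. The bilinear terms cancel by (17). Apply Lemma A.3 to the nonnegative variable $(\tau_t-\tau)\Psi^{\pi_t}+\sum_he_{t,h}$. This gives
$$\Phi_{t+1}\le(1-\eta_t\tau)\Phi_t-\eta_t\tau\mathcal K_t+C\eta\sqrt{\Phi_t}\,(\Delta_t+\beta_t)+C\eta^2.\tag{18}$$

With a known model, the last term improves to $C\eta^2(\Phi_t+\tau^2+\Delta_t^2)$. For the dual part this follows from Pinsker's inequality. For the primal part, Jensen's inequality gives
$$\mathrm{Var}_{\pi_t}\hat Q_h^t(s,\cdot)\lesssim\|\lambda_t-\bar\lambda\|^2+\tau^2+\mathbb E_{\pi_t}\Big[\Big(\tau\sum_{h'\ge h}\bar\psi_{h'}\Big)^2\,\Big|\,s_h=s\Big].\tag{19}$$
The policy $\pi''$ that follows $\bar\pi$ before step $h$ and $\pi_t$ from then on has $\mathrm{KL}(\bar\pi\|\pi'')\le\Phi_t$. By Lemma A.3, the $\bar\pi$-average of the last term of (19) is $O(\tau^2+\Phi_t)$.

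Young's inequality and $\eta=o(\tau)$ now give
$$\Phi_{t+1}\le(1-\eta\tau/2)\Phi_t-\eta\tau\mathcal K_t+C\frac\eta\tau(\Delta_t^2+\beta_t^2)+C\eta^2\Upsilon,\tag{20}$$
where $\Upsilon=1$ online and $\Upsilon=\tau^2$ with a known model.

Lemma A.2 gives $\Phi_{\lceil n/2\rceil}\lesssim1/\tau$, and $n\eta\tau$ is a positive power of $n$. Unrolling (20) therefore yields, on $\mathcal I$,
$$\Phi_t\lesssim\Lambda^2\ell^4+\frac\eta\tau\Big(\Upsilon+\sum_j\beta_j^2\Big).$$
On $\mathcal I$ we have $\Delta_t\lesssim\tau\rho$. Summing (20) over $\mathcal I$ gives the bound on $\sum\eta\tau\mathcal K_t$. ∎

### D.2 Proof of Lemma 4.8

The assumptions imply $a+b<1$, so Lemma 4.7 applies. Define
$$Z^\pi=\sum_h\big(Q^\pi_{d,h}(s_h,x_h)-V^\pi_{d,h}(s_h)\big),\qquad\omega(\pi)^2=\mathbb E_\pi(Z^\pi)^2,\qquad\omega=\omega(\bar\pi).$$
The variable $Z^\pi$ is bounded, and $\mathbb E_{\pi'}Z^\pi=V_d^{\pi'}-V_d^\pi$.

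**Step 1: continuity.** We claim that if $\mathrm{KL}(\bar\pi\|\pi)\lesssim\rho^2$, then
$$|V_d^\pi-V_d^{\bar\pi}|\lesssim\omega\rho+\rho^2,\qquad|\omega(\pi)-\omega|\lesssim\rho,\qquad\big|\mathbb E_\pi Z^\pi\Psi^\pi-\mathbb E_{\bar\pi}Z^{\bar\pi}\bar\Psi\big|\lesssim\rho\ell.\tag{21}$$

For the first bound, integrate $Z^{\bar\pi}$ against
$$P_\pi-P_{\bar\pi}=(\sqrt{P_\pi}-\sqrt{P_{\bar\pi}})^2+2\sqrt{P_{\bar\pi}}(\sqrt{P_\pi}-\sqrt{P_{\bar\pi}}).$$

For the second, apply Pinsker's inequality to the conditional future at each step and use the chain rule. This gives $\mathbb E_{\bar\pi}(Z^\pi-Z^{\bar\pi})^2\lesssim\rho^2$, and hence $\|\sqrt{P_\pi}Z^\pi-\sqrt{P_{\bar\pi}}Z^{\bar\pi}\|_2\lesssim\rho$.

For the third, write $P_\pi=\mathsf p\,y^2$, where $\mathsf p$ is the product of the transition probabilities and $y=e^{-\Psi^\pi/2}\in[0,1]$. Then $\sqrt{P_\pi}\Psi^\pi=-2\sqrt{\mathsf p}\,y\log y$ and $\sum\mathsf p=A^H$. Since $|y\log y-y'\log y'|\lesssim(|y-y'|+1/n)\ell$, we get $\|\sqrt{P_\pi}\Psi^\pi-\sqrt{P_{\bar\pi}}\bar\Psi\|_2\lesssim\rho\ell$. Cauchy–Schwarz finishes the proof of (21).

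By Lemma A.3, the reward satisfies
$$V_r^{\bar\pi}-V_r^{\pi_n}=\tau(\mathbb E_{\pi_n}-\mathbb E_{\bar\pi})\bar\Psi+\bar\lambda(V_d^{\pi_n}-V_d^{\bar\pi})\le C\rho^2+\bar\lambda(V_d^{\pi_n}-V_d^{\bar\pi}).\tag{22}$$
If $\omega\le\rho\ell$, the lemma follows from (16), (21) and (22). From now on assume $\omega>\rho\ell$.

**Step 2: projection onto a level set.** By (21), all values $V_d^{\pi_t}$ with $t\in\mathcal I$ lie in an interval $\mathcal Z=\{z:|z-V_d^{\bar\pi}|\le C_0\omega\rho\}$. Fix $t\in\mathcal I$ and define a curve of policies by
$$\partial_z\log\pi^z_h=\frac{Q^{\pi^z}_{d,h}-V^{\pi^z}_{d,h}}{\omega_z^2},\qquad\omega_z=\omega(\pi^z),$$
with $\pi^z=\pi_t$ at $z=V_d^{\pi_t}$. Along the curve $\partial_z\log P_{\pi^z}=Z^{\pi^z}/\omega_z^2$. It follows that $V_d^{\pi^z}=z$ and, for every $\pi$,
$$\partial_z\mathrm{KL}(\pi\|\pi^z)=(z-V_d^\pi)/\omega_z^2.\tag{23}$$

As long as $\omega_z\ge\omega/2$, (23) keeps $\mathrm{KL}(\bar\pi\|\pi^z)\lesssim\rho^2$ on $\mathcal Z$. Then (21) gives $\omega_z=\omega+O(\rho)=(1+o(1))\omega$. So the curve exists on all of $\mathcal Z$, and $\log P_{\pi^z}$ varies along it by $O(\rho/\omega)=o(1)$.

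For a level $z\in\mathcal Z$, put $g=V_d^{\pi_t}-z$. By (23),
$$J_t(z):=\min\{\mathrm{KL}(\pi\|\pi_t):V_d^\pi=z\}=\mathrm{KL}(\pi^z\|\pi_t)=\int_z^{z+g}\frac{z'-z}{\omega_{z'}^2}\,dz'\asymp\frac{g^2}{\omega^2}.$$
The integral also shows that $\sqrt{J_t}$ is $O(1/\omega)$-Lipschitz in $z$.

We need two further estimates. First, $\partial_z\mathcal H(\pi^z)=\mathbb E_{\pi^z}[Z^{\pi^z}\Psi^{\pi^z}]/\omega_z^2$. With $\vartheta=\mathbb E_{\bar\pi}[Z^{\bar\pi}\bar\Psi]/\omega^2=O(1/\omega)$, (21) gives
$$\mathcal H(\pi_t)-\mathcal H(\pi^z)=\vartheta g+O(|g|\rho\ell/\omega^2).\tag{24}$$

Second, let $\mathsf w=\log(P_{\pi^z}/P_{\bar\pi})$. The variable $\mathsf w-1+e^{-\mathsf w}$ is nonnegative and has $\pi^z$-mean $\mathrm{KL}(\pi^z\|\bar\pi)$. Therefore
$$\omega_z^2\,\partial_z\mathrm{KL}(\pi^z\|\bar\pi)=\mathbb E_{\pi^z}[Z^{\pi^z}\mathsf w]=z-V_d^{\bar\pi}+O\big(\mathrm{KL}(\pi^z\|\bar\pi)\big).$$
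Integrate from $V_d^{\pi_t}$ to $z$, using Grönwall's inequality and $|g|/\omega^2=o(1)$. If $\mathrm{sign}(g)(V_d^{\bar\pi}-z)\le O(\tau\rho)$, we obtain
$$\mathrm{KL}(\pi^z\|\bar\pi)\le\mathcal K_t+C|g|(\mathcal K_t+\tau\rho)/\omega^2.\tag{25}$$

**Step 3: a recursion for the projected distance.** For $t\in\mathcal I$ define
$$\nu_t=\bar\lambda-\vartheta(\tau_t-\tau),\qquad z_t=\alpha+\epsilon_t-\tau_t\nu_t,\qquad u_t=\lambda_t-\nu_t,\qquad g_t=V_d^{\pi_t}-z_t .$$
Then $\nu_t=\bar\lambda+o(\tau)$ and $z_t=V_d^{\bar\pi}-\bar G+O(\tau\rho)$. The dual update is
$$\lambda_{t+1}=\mathrm{Proj}_{\mathcal C}\big(\nu_t+(1-\eta_t\tau_t)u_t-\eta_tg_t\big).\tag{26}$$

Suppose that $\bar G=0$ or $g_t<0$. Then $z_t\in\mathcal Z$ and (25) applies. We use (4) with $\pi'=\pi^{z_t}$.

For the variance term, note that $P_{\pi'}\lesssim P_{\pi_t}$. Write $\bar\Psi=\Psi^{\pi_t}+\mathsf w$ with $\mathsf w=\log(P_{\pi_t}/P_{\bar\pi})\le C/\tau$. Since $\mathsf w\le2(\mathsf w-1+e^{-\mathsf w})$ for $\mathsf w\ge2$, we get $\mathbb E_{\pi_t}(\tau\bar\Psi)^2\lesssim\tau^2+\tau\mathcal K_t$. By (19), the variance term is $O(\eta^2(u_t^2+\tau^2+\tau\mathcal K_t))$.

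In (17), we have $(\mathbb E_{\pi_t}-\mathbb E_{\pi'})\Psi^{\pi_t}\le\mathcal H(\pi_t)-\mathcal H(\pi')$. Substitute (24) and (25). The terms linear in $g_t$ combine into $u_tg_t$ by the choice of $\nu_t$, so
$$J_{t+1}(z_t)\le(1-\eta\tau)J_t(z_t)+\eta_tu_tg_t+C\eta^2u_t^2+X_t\sqrt{J_t(z_t)}+Y_t,\tag{27}$$
where
$$X_t=C\eta\tau(\mathcal K_t+\rho^2\ell)/\omega,\qquad Y_t=C\eta^2(\tau^2+\tau\mathcal K_t).$$
Passing from $(z_t,\nu_t)$ to $(z_{t+1},\nu_{t+1})$ changes $\sqrt{J_{t+1}}$ and $u_{t+1}$ by a total of at most $X_t'=C\epsilon/(n\omega)$. By Lemma 4.7 and $\eta\le\tau\le\rho^2$,
$$\sum_{t\in\mathcal I}(X_t+X_t')\lesssim\rho^2\ell^3/\omega,\qquad\sum_{t\in\mathcal I}Y_t\lesssim\rho^4\ell^2.\tag{28}$$

**Step 4: the case $\bar\lambda>\tau$.** Here $\bar G=0$ and $\nu_t\in\mathcal C$. Put $E_t=J_t(z_t)+u_t^2/2$, which is $O(\rho^2)$ on $\mathcal I$.

Squaring (26) produces the term $-\eta_tu_tg_t$, which cancels the one in (27). The remaining second-order terms are $O(\eta^2E_t)$. Hence Lemma A.4 applies with $\gamma_t=\eta\tau/2$.

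The initial value is damped by $e^{-\ell^2/2}$, so (28) gives $|g_n|\lesssim\omega\sqrt{E_n}\lesssim\rho^2\ell^3$. Since $z_n=V_d^{\bar\pi}$, both claims follow from (16) and (22).

**Step 5: the case $\bar\lambda\le\tau$.** The reward bound is immediate from (22). For the constraint, we may assume $g_n<-\tau$. Let $[t',n]$ be the longest final segment of $\mathcal I$ on which $g_t<-\tau$. On it, put
$$E_t=J_t(z_t)+\tfrac12\min\{u_t,0\}^2.$$
By (26), $\lambda_{t+1}-\nu_t\ge\min\{0,(1-\eta_t\tau_t)u_t-\eta_tg_t\}$.

If $u_t\le0$, the cancellation of Step 4 is unchanged. If $u_t>0$, then $\lambda_{t+1}\ge\nu_t$, and $\eta_tu_tg_t+C\eta^2u_t^2\le0$ because $\eta=o(\tau)$. So Lemma A.4 applies again.

If $t'$ is the left endpoint of $\mathcal I$, the initial value is damped as before. Otherwise $|g_{t'}|\le\tau+O(\eta)$, and since $u_{t'}\ge-2\tau$, we have $\sqrt{E_{t'}}\lesssim\tau/\omega$. In both cases $|g_n|\lesssim\rho^2\ell^3$. As $z_n=\alpha+\epsilon-\tau\bar\lambda$, the constraint bound follows. ∎
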